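\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathcal R}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{Universal Guarantees for Fixed Prices with Admission Control\\ in Vehicle Sharing Networks with Finite Docks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study pricing in a vehicle sharing network with $N$ stations, at most $C$ vehicles, and finitely many docks at each station. Requests are Poisson and revenue rates are concave. A trip needs an idle vehicle at its origin and a free dock, which it reserves, at its destination. The known constant-factor guarantee assumes unlimited docks, and blocking destroys the product form on which it rests. We construct an admission rule that restores a product-form stationary distribution for arbitrary routing, at a cost in throughput that does not grow with the network.

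With zero travel times, fixed prices and this rule earn at least $1/4$ of what the optimal dynamic policy would earn with unlimited docks. This holds for every network, fleet limit and set of capacities, and the constant is tight for one dock per station. With at least $K$ docks per station, the guarantee is also at least $1/2-(K+1)2^{-(K+1)}$, which exceeds $49\%$ for $K=10$. The policy is computed from one convex program. We obtain a smaller universal constant, relative to the optimum with docks, for light-tailed travel times when each station has two docks for every scale of mean duration among its incoming trips. In that setting admission control cannot be dropped: if trips of different durations may share a route, the best static policy can earn an arbitrarily small fraction of the optimum.
\end{abstract}

\section{Introduction}
A station-based bike or car sharing system can fail a customer in two ways. Her origin may have no vehicle, or her destination may have no room. The theory of pricing in these systems has dealt almost entirely with the first failure. Waserhole and Jost (2016), Banerjee et al.\ (2022) and Benjaafar and Shen (2023) showed that static prices are near-optimal when vehicles are plentiful. Elmachtoub and Shi (2026) then proved a tight guarantee $\gamma_{C,N}\ge 1/2$ for every fleet size $C$ and every number of stations $N$. All four results assume that a station can hold the whole fleet.

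This assumption is central to the proofs. With unlimited docks, a static policy induces a closed queueing network with a product-form stationary distribution. With finite docks, the product form survives for reversible routing but not in general. Good vehicle flows are seldom reversible, since they send vehicles around directed cycles. A full station then delays the stations behind it, and these delays can spread through the network. To our knowledge, no efficient policy was known to earn a constant fraction of the optimal revenue with finite docks, even with zero travel times.

We give such a policy. It posts one fixed price for each trip and sometimes declines a request that it could serve. In its simplest case, where all stations have $K$ docks and the same target availability of one, it admits a trip from $i$ to $j$ exactly when the two stations together hold at most $K$ vehicles. The general rule applies a test of this kind to two randomly selected stations, one upstream and one downstream of the trip. Our results are as follows.

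\begin{enumerate}
\item \emph{A product form with blocking.} For any circulation of vehicles and a broad class of station weights, the rule yields a truncated product-form stationary distribution. It retains a fraction of the flow on every arc, with a bound that does not depend on the topology (Theorem~\ref{thm:pf}).
\item \emph{A universal guarantee.} With zero travel times, the policy earns at least $1/4$ of an upper bound that ignores the docks, and no policy can guarantee more when stations have one dock. As the smallest capacity grows, the guarantee converges to the tight dock-free guarantee of Elmachtoub and Shi, uniformly in $C$ and $N$ (Theorem~\ref{thm:main}). The operator may leave vehicles in a depot. If all $C$ vehicles must be in the network and there are no round trips, we still obtain $1/4$ of the optimum with docks (Proposition~\ref{prop:exact}).
\item \emph{Travel times.} A constant guarantee persists for light-tailed travel times if each station has two docks for every scale of mean duration among its incoming trips. For exponential or deterministic times, the guarantee converges to $\gamma_{C,N}$ as the number of docks per distinct mean duration grows (Theorem~\ref{thm:travel}).
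\item \emph{Prices alone are not enough.} With several trip durations on the same route, there are instances covered by Theorem~\ref{thm:travel} on which every static policy is arbitrarily worse than ours (Theorem~\ref{thm:neg}). The $1/2$ guarantee for static pricing therefore does not extend to this model.
\end{enumerate}

We leave two questions open. We do not know whether static pricing alone has a constant guarantee with finite docks and zero travel times. We also give no guarantee for arbitrary travel time distributions, for which Theorem~\ref{thm:neg} shows that a different upper bound would be needed.

\subsection{Related Literature}
The closest work is Elmachtoub and Shi (2026). They bound the revenue of a dynamic policy through its station availabilities and flows, and build a static policy that preserves the relative availabilities. Their argument extends ideas of Besbes et al.\ (2022) for reusable resources. Our upper bound and our prices come from their construction, and part (ii) of Theorem~\ref{thm:travel} uses one of their inequalities. What we add is the treatment of blocking. Finite capacities in vehicle sharing have been studied through mean-field limits (Fricker and Gast 2016), large product-form models (Fricker and Tibi 2017) and parking reservation policies (Kaspi et al.\ 2014). Kanoria and Qian (2024) allow buffers proportional to the fleet size and bound the optimality gap of a backpressure policy as the fleet grows. We allow any capacities, including one dock per station.

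Product forms with finite buffers are classical for reversible routing (Kelly 1979). For other routing they are known under protocols that stop parts of the network or let a customer jump over a full node (van Dijk 1988, 1993; Economou and Fakinos 1998). Jumping over a full node sends a rider to a station that she did not ask for. Stopping every cycle that contains a full station is too costly: on a ring with single docks it lets at most one vehicle move. Our rule only declines requests, and it satisfies global balance without the node-by-node balance behind these protocols. On a homogeneous ring with single docks it is the totally asymmetric exclusion process (Spitzer 1970). The telescoping step in our proof is of the kind used for misanthrope processes (Cocozza-Thivent 1985), and our random flags are auxiliary variables in the spirit of Edwards and Sokal (1988). The effect of service time tails on long lines with blocking, which underlies Theorem~\ref{thm:neg}, is studied by Martin (2002).

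\section{Model and Preliminaries}
There are $N$ stations. Station $i$ has $K_i\ge1$ docks, and $K=\min_iK_i$. A trip type $e\in\A$ has origin $o(e)$ and destination $d(e)$. Round trips are allowed, and several types may have the same endpoints. Requests of the different types arrive as independent Poisson processes with rates $\Lambda_e$. Each trip of type $e$ takes an independent time distributed as $T_e$, with finite mean $\tau_e$, which is observed only when the trip ends.

We identify a price with the rate $\lambda\in[0,\Lambda_e]$ of customers who accept it, and write $r_e(\lambda)$ for the resulting revenue rate. We assume that $r_e$ is continuous, nonnegative and concave, with $r_e(0)=0$. The last condition holds whenever valuations have a finite mean. Throughput and welfare objectives have the same form. We will use that $r_e(\zeta\lambda)\ge\zeta r_e(\lambda)$ for $\zeta\in[0,1]$, or equivalently that $y\,r_e(z/y)$ is nondecreasing in $y$.

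A vehicle holds a dock at its destination from the start of a trip until the start of its next trip. A request is \emph{feasible} if its origin has an idle vehicle and, once that vehicle has left, its destination has a free dock. Requests that are not served are lost.

A \emph{policy} deploys at most $C$ vehicles and chooses their initial stations. It then quotes a price to each feasible request or declines it, using the past and its own randomness. Its revenue $\R$ is the limit superior, as $T\to\infty$, of its expected revenue in $[0,T]$ divided by $T$. Let $\R^*$ be the supremum of $\R$ over all policies. A \emph{fixed-price policy} uses a single price for each type but may decline feasible requests. A \emph{static policy} uses a single price for each type and declines no feasible request.

\subsection{An Upper Bound}
Let $U$ be the optimal value of the following convex program, where a term with $\alpha_{o(e)}=0$ is zero:
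\begin{equation}\label{eq:relax}
\begin{aligned}
\max_{\alpha\in[0,1]^N,\;z}\quad&\sum_{e\in\A}\alpha_{o(e)}\,r_e\big(z_e/\alpha_{o(e)}\big)\\
\text{s.t.}\quad&\sum_{e:o(e)=i}z_e=\sum_{e:d(e)=i}z_e,\qquad \sum_{e:d(e)=i}z_e\tau_e\le K_i&&\text{for all }i,\\
&0\le z_e\le\Lambda_e\alpha_{o(e)}&&\text{for all }e,\\
&\sum_i\alpha_i+\sum_ez_e\tau_e\le C.
\end{aligned}
\end{equation}
Here $\alpha_i$ stands for the fraction of time that station $i$ has an idle vehicle, and $z_e$ for the rate of type $e$ trips.

\begin{lemma}\label{lem:relax}
$\R^*\le U$. With zero travel times, $U$ also bounds the optimal revenue with unlimited docks.
\end{lemma}

Proofs that do not follow their statements are in the appendix. From now on $(\alpha,z)$ is an optimal solution of \eqref{eq:relax}, and we assume $U>0$. Types with $z_e=0$ are never served. Stations with $\alpha_i=0$ carry no flow.

\section{A Product-form Network with Blocking}\label{sec:pf}
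We first define the admission rule on an abstract network. Let $V$ be a finite set of nodes, and let $z$ be a positive circulation on a set of arcs, possibly with loops and parallel arcs. Fix a decomposition of $z$ into simple directed cycles $\omega$ with weights $z^\omega>0$, so that $z_e=\sum_{\omega\ni e}z^\omega$.

Fix an integer $k\ge1$. Each node $v$ has a capacity $c_v\ge k$ and positive weights $\phi_v(0)=1,\phi_v(1),\dots,\phi_v(c_v)$ such that
\begin{equation}\label{eq:window}
\phi_v(l)\ge\phi_v(c_v)\qquad\text{for }c_v-k\le l\le c_v.
\end{equation}
Let $\X_n$ be the set of integer vectors $x$ with $0\le x_v\le c_v$ and $\sum_vx_v=n$. Define
\[
\Phi(x)=\prod_v\phi_v(x_v),\qquad G_n=\sum_{x\in\X_n}\Phi(x),\qquad h_v(x)=c_v-x_v .
\]
Thus $h_v$ counts the free places at $v$, and $G_n=0$ when $\X_n$ is empty. We write $x\pm v$ for $x$ with one more or one fewer vehicle at $v$.

\medskip\noindent\textbf{The Admission Rule.} A vehicle asks to move along an arc $e=(i,j)$. Let $w$ be the vector of counts of the \emph{other} vehicles.
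\begin{enumerate}
\item Draw a cycle $\omega\ni e$ with probability $z^\omega/z_e$.
\item Flag the nodes of $\omega$ independently. Node $v$ is flagged with probability $\phi_v(c_v)/\phi_v(w_v)$ if $h_v(w)\le k$, and is not flagged otherwise.
\item If no node is flagged, admit the move. If exactly one node $a$ is flagged, admit it if and only if $h_a(w)\ge1$.
\item Otherwise let $a$ be the last flagged node at or before $i$ along $\omega$, and $b$ the first flagged node at or after $j$. These nodes are distinct. Admit the move if and only if
\[h_a(w)+h_b(w)>k.\]
\end{enumerate}
Let $q_e(w)$ be the probability of admission. A full node is always flagged, and a flagged node has at most $k$ free places. So admission in step 3 implies that no node of $\omega$ is full in $w$. Admission in step 4 implies that no node from $a$ to $b$, inclusive, is full in $w$. In particular, $q_e(w)>0$ only if both $w+i$ and $w+j$ respect the capacities.

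\begin{theorem}\label{thm:pf}
Let $n\ge1$ and $G_n>0$. Consider the Markov chain on $\X_n$ that moves from $w+i$ to $w+j$ along the arc $e=(i,j)$ at rate
\begin{equation}\label{eq:rate}
z_e\,\frac{\phi_i(w_i)}{\phi_i(w_i+1)}\,q_e(w).
\end{equation}
Then $\pi_n=\Phi/G_n$ is a stationary distribution. Under $\pi_n$, the flow on $e$ is $z_e\sigma_e(n)$, where
\begin{equation}\label{eq:sigma}
\sigma_e(n):=\frac1{G_n}\sum_{w\in\X_{n-1}}\Phi(w)q_e(w)\ \ge\ \frac{G_{n-1}-(k+1)G_{n-1-k}}{G_n}.
\end{equation}
\end{theorem}

\begin{proof}
Under the measure $\Phi$, the flux from $w+i$ to $w+j$ along $e$ is $z_e\Phi(w)q_e(w)$. This gives the formula for the flow. For stationarity we must show that this flux has zero net outflow at every state.

Fix a cycle $\omega$ and a set $F$ of its nodes. Let $\Phi_F(w)$ be $\Phi(w)$ times the probability that the flagged set on $\omega$ is $F$. Set $\Phi_F(w)=0$ if $w$ has a negative coordinate. In the product $\Phi_F(w)$, the factor of a node $v\in F$ is $\phi_v(c_v)\one\{h_v(w)\le k\}$. Hence
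\begin{equation}\label{eq:flat}
\Phi_F(x-v)=\Phi_F(x)\,\one\{h_v(x)<k\}\qquad\text{for }v\in F.
\end{equation}
The flux is a sum over pairs $(\omega,F)$. The part for $(\omega,F)$ equals $z^\omega\Phi_F(w)$ on each admitted move along $\omega$. We show that each part is balanced, and drop the constant $z^\omega$.

If $|F|\le1$, then for each $w$ the rule admits all arcs of $\omega$ or none. The part is then a sum of constant flows around closed walks in $\X_n$, so it is balanced.

Let $|F|\ge2$, and let $(a,b)$ be consecutive nodes of $F$ along $\omega$. For each $w$, all arcs between $a$ and $b$ carry the same flux $\Phi_F(w)\one\{h_a(w)+h_b(w)>k\}$. They form a path from $w+a$ to $w+b$, so only the endpoints contribute to net outflow. At a state $x$ we must therefore consider $w=x-a$ and $w=x-b$. Write $h=h(x)$. By \eqref{eq:flat}, the pair $(a,b)$ contributes
\[
\Phi_F(x)\,\one\{h_a+h_b\ge k\}\,\big(\one\{h_a<k\}-\one\{h_b<k\}\big).
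\]
If the last factor is nonzero, then $h_a\ge k$ or $h_b\ge k$, and the middle factor equals one. The contribution is thus $\Phi_F(x)(\one\{h_a<k\}-\one\{h_b<k\})$. Summing over the consecutive pairs around $\omega$ gives zero. This proves stationarity.

For the inequality, fix $e$, $\omega\ni e$ and $F$. Consider the rejected vectors $w\in\X_{n-1}$ with $\Phi_F(w)>0$. There are none if $F$ is empty. If $F=\{a\}$, then $h_a(w)=0$, and we remove $k$ vehicles from $a$. If $|F|\ge2$, then $h_a(w)+h_b(w)\le k$. We remove $k-h_a(w)$ vehicles from $a$ and $h_a(w)$ vehicles from $b$, which leaves $k$ free places at $a$ and at most $k$ at $b$.

In both cases the image lies in $\X_{n-1-k}$ and has the same value of $\Phi_F$. The image and $h_a(w)\in\{0,\dots,k\}$ determine $w$, so the map is at most $(k+1)$-to-one. Since $\sum_F\Phi_F=\Phi$, the total rejected weight for the cycle $\omega$ is at most $(k+1)G_{n-1-k}$. Averaging over $\omega$ gives \eqref{eq:sigma}.
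\end{proof}

\noindent\textbf{Intuition on the Rule.} Plain blocking fails because it distorts the flows between stations with different weights. The flags split each weight into two parts. The flagged part is constant near capacity, and the unflagged part vanishes at capacity. Given the flags, a vehicle can always pass through an unflagged node, and all flagged nodes look alike. What remains is a homogeneous ring, on which the imbalances caused by blocking cancel.

The chain may be reducible. We always draw the initial placement from $\pi_n$, so this does not affect expected revenue. The next two lemmas choose the number of vehicles $n$. For $\gamma\in(0,1]$, define
\[
\Gamma_k(\gamma)=\max_{0\le t\le\gamma}\big\{t-(k+1)t^{k+1}\big\}.
\]

\begin{lemma}\label{lem:fleet}
If $\gamma\in(0,1]$ and $G_{C-1}\ge\gamma G_C$, then some $n\le C$ has $G_n>0$ and $\min_e\sigma_e(n)\ge\Gamma_k(\gamma)$.
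\end{lemma}

\begin{proof}
Let $t>0$ attain $\Gamma_k(\gamma)>0$. Let $n$ be the smallest positive integer with $G_{n-1}\ge tG_n$. Then $n\le C$. For $\bar n=\sum_vc_v$, condition \eqref{eq:window} gives $G_{\bar n-1}\ge G_{\bar n}$, so $n\le\bar n$ and $G_n>0$. Minimality of $n$ gives $G_{n-1-k}\le t^kG_{n-1}$. By \eqref{eq:sigma},
\[
\sigma_e(n)\ge\frac{G_{n-1}}{G_n}\big(1-(k+1)t^k\big)\ge t\big(1-(k+1)t^k\big).\qedhere
\]
\end{proof}

For single places, a finer count gives a sharp constant.

\begin{lemma}\label{lem:unit}
Let $k=1$, $c_v=1$ and $\phi_v(1)=y_v\in(0,1]$ for all $v$, with $\sum_vy_v\le C$. Then some $n\le C$ has $G_n>0$ and $\min_e\sigma_e(n)\ge1/4$.
\end{lemma}

\begin{proof}
Let $m=\sum_vy_v$. A lone vehicle is always admitted, so $\sigma_e(1)=1/m$. This settles the case $m\le4$.

Let $W\subseteq V$ contain each $v$ independently with probability $y_v$. Put $X=|W|$ and
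\[
f_r=\E\Big[\binom{X-2}{r}\one\{X\ge2\}\Big].
\]
Identify a state $w$ with its set of occupied nodes. Then $\Phi(w)=\Prob(w\subseteq W)$, so $G_n=\E\binom Xn$. Conditional on $w\subseteq W$, the nodes of $W$ on $\omega$ have the law of the flagged set. The rule admits the move unless $w$ contains one of at most two nodes of $W$, and these nodes depend only on $W$, $\omega$ and $e$. Counting the admitted subsets of $W$ gives $\sum_w\Phi(w)q_e(w)\ge f_{n-1}$. For $n\ge2$ with $G_n>0$, two applications of Pascal's rule now give
\begin{equation}\label{eq:quarter}
G_n=f_n+2f_{n-1}+f_{n-2},\qquad \sigma_e(n)\ge\frac{f_{n-1}}{f_n+2f_{n-1}+f_{n-2}}.
\end{equation}
Next, for $n\ge2$ let $g(l)=\binom{l-2}{n-1}\one\{l\ge2\}$, which is nondecreasing. Then
\begin{equation}\label{eq:mode}
nf_n\le\E[Xg(X-1)]=\sum_vy_v\,\E\big[g(|W\setminus\{v\}|)\big]\le m\,\E[g(X)]=mf_{n-1}.
\end{equation}
Suppose that $m>4$, and let $n$ be the smallest positive integer with $f_n\le f_{n-1}$. Since $f_1\ge m-2>f_0$, we have $n\ge2$. By \eqref{eq:mode} and $m\le C$, we have $n\le C$. Finally $f_{n-1}>f_{n-2}$, so $G_n>0$ and \eqref{eq:quarter} gives $\sigma_e(n)\ge1/4$.
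\end{proof}

\section{The Performance of Fixed Prices with Admission Control}\label{sec:main}
In this section all travel times are zero. Let
\[
\gamma^0_{C,N}=\frac{C}{C+\min\{C,N\}-1}>\frac12 .
\]
This is the tight guarantee of static pricing with zero travel times and unlimited docks (Elmachtoub and Shi 2026, Theorem 2).

\begin{theorem}\label{thm:main}
Suppose that travel times are zero. For every network, all capacities and every $C$, there is a fixed-price policy with
\[
\frac{\R}{U}\ \ge\ \max\Big\{\frac14,\ \Gamma_K\big(\gamma^0_{C,N}\big)\Big\}\ \ge\ \max\Big\{\frac14,\ \frac12-\frac{K+1}{2^{K+1}}\Big\}.
\]
With one dock per station, no policy can guarantee a constant larger than $1/4$, either against $U$ or against the optimal revenue with unlimited docks.
\end{theorem}

By Lemma~\ref{lem:relax}, the guarantee holds against the optimal dynamic policy with or without dock limits. Table~\ref{tab:values} shows how quickly it approaches $1/2$.

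\begin{table}[ht]
\centering
\caption{The guarantee $\max\{1/4,\Gamma_K(1/2)\}$, valid for all $C$ and $N$ (rounded down)}\label{tab:values}
\begin{tabular}{lccccccc}
\toprule
Smallest capacity $K$&1 or 2&3&4&5&7&10&15\\
\midrule
Guarantee&25\%&29.7\%&35.7\%&40.6\%&46.8\%&49.4\%&49.9\%\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Comparison to Prior Guarantees.} The earlier multiplicative guarantees apply when the docks never bind. One can enforce this by deploying only $K$ vehicles, but on a long ring that earns a vanishing fraction of $U$. Theorem~\ref{thm:main} instead recovers the dock-free constant as $K$ grows, however large $C$ and $N$ are. Indeed, for large $k$ the choice $t=\min\{\gamma,1-2\ln(k+1)/k\}$ gives
\begin{equation}\label{eq:limit}
\Gamma_k(\gamma)\ge\gamma-O(\log k/k)\qquad\text{uniformly in }\gamma\in(0,1].
\end{equation}
Lemma~\ref{lem:tight} below shows that the limit $\gamma^0_{C,N}$ is best possible against $U$.

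\medskip\noindent\textbf{Computation.} After solving \eqref{eq:relax}, we decompose $z$ into at most $|\A|$ cycles by repeatedly removing one. The numbers $G_0,\dots,G_C$ are obtained by convolving the weights node by node (Buzen 1973). The same partial convolutions let us sample from $\pi_n$ one node at a time. These steps take time polynomial in $N$, $|\A|$, $C$ and $\max_iK_i$. Each admission decision scans part of one cycle and takes $O(N+|\A|)$ operations.

\subsection{Proof of Theorem~\ref{thm:main}}
Apply Section~\ref{sec:pf} to the stations with $\alpha_i>0$ and the types with $z_e>0$. Use the weights $\phi_i(l)=\alpha_i^l$, which satisfy \eqref{eq:window} because $\alpha_i\le1$. Fix the price of type $e$ at $\lambda_e=z_e/\alpha_{o(e)}$. When a request finds a vehicle at its origin, quote this price if the rule admits the move, and decline otherwise. The counts then follow the rates \eqref{eq:rate}.

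Start with $n$ vehicles placed according to $\pi_n$. A type $e$ with origin $i$ is on offer with probability $\sum_w\pi_n(w+i)q_e(w)=\alpha_i\sigma_e(n)$. Therefore
\begin{equation}\label{eq:revenue}
\R=\sum_e\sigma_e(n)\,\alpha_{o(e)}\,r_e\big(z_e/\alpha_{o(e)}\big)\ge U\min_e\sigma_e(n).
\end{equation}
If we use one dock at each station and take $k=1$, Lemma~\ref{lem:unit} gives $\R\ge U/4$.

Alternatively, take $c_i=K_i$ and $k=K$. Removing one vehicle in all possible ways gives
\[
CG_C=\sum_{w\in\X_{C-1}}\Phi(w)\sum_{i:\,w_i<K_i}\alpha_i(w_i+1)\le\Big(\sum_i\alpha_i+C-1\Big)G_{C-1}.
\]
Since $\sum_i\alpha_i\le\min\{C,N\}$, we get $G_{C-1}\ge\gamma^0_{C,N}G_C$. Lemma~\ref{lem:fleet} gives $\R\ge\Gamma_K(\gamma^0_{C,N})U$. The explicit bound follows by taking $t=1/2$.

The last claim of the theorem follows from part (i) of the next lemma, by letting first $C$ and then $m$ tend to infinity.

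\begin{lemma}\label{lem:tight}
Consider a directed ring of $m\le C$ stations with zero travel times, $\Lambda_e=1$ and $r_e(\lambda)=\lambda$. Then $U=m$, and the following hold.
\begin{enumerate}
\item[(i)] If $m\ge2$ and each station has one dock, then $\R^*\le m^2/(4(m-1))$.
\item[(ii)] With unlimited docks the optimal revenue is $mC/(C+m-1)$, and with finite docks it is no larger.
\end{enumerate}
\end{lemma}

Part (ii) with $m=\min\{C,N\}$, and the other stations isolated, shows that no guarantee against $U$ can exceed $\gamma^0_{C,N}$.

\subsection{A Fleet of Fixed Size}
So far the operator could leave vehicles in a depot. If all vehicles must be in the network, free docks may be scarcer than vehicles, and $U$ is no longer a useful benchmark. We can then apply the rule to the free docks instead.

\begin{proposition}\label{prop:exact}
Suppose that travel times are zero, there are no round trips, and exactly $C\le\sum_iK_i$ vehicles must be deployed. Then some fixed-price policy earns at least $1/4$ of the revenue of the best policy under the same requirement.
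\end{proposition}

\section{Travel Times}\label{sec:travel}
With positive travel times, a dock can be held for a long time by a vehicle that the operator cannot hurry. Long trips can then block short ones. We prevent this by giving trips of different durations their own docks.

\begin{assumption}\label{as:env}
For each station $j$, the types with $d(e)=j$ and $\tau_e>0$ are divided into $D_j$ classes. Each class has an \emph{envelope} $B=\beta_0+\beta_1E$, where $\beta_0,\beta_1\ge0$ and $E$ is a standard exponential variable. For every type $e$ in the class, $B$ stochastically dominates $T_e$ and $\E B\le\kappa\tau_e$. The constant $\kappa\ge1$ is common to all classes.
\end{assumption}

If travel times are exponential or deterministic and each distribution forms its own class, then $\kappa=1$. More generally, suppose that $\Prob(T_e>s)\le e^{1-s/\tau_e}$ for all $s$, as holds for every distribution with nondecreasing hazard rate. Group types whose means are within a factor of two. If $\bar\tau$ is the largest mean in a class, then $\bar\tau(1+E)$ is an envelope and $\kappa=4$.

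Let $\gamma_{C,N}\in[1/2,1]$ be the tight dock-free guarantee in Theorem 1 of Elmachtoub and Shi (2026).

\begin{theorem}\label{thm:travel}
Suppose that Assumption~\ref{as:env} holds, and let $\epsilon>0$.
\begin{enumerate}
\item[(i)] If $K_j\ge2D_j$ for all $j$, some fixed-price policy has $\displaystyle \R\ge\frac{1-\epsilon}{8\kappa}\,U$.
\item[(ii)] If $k\ge1$ is an integer with $\theta:=1-\max_jk(D_j+1)/K_j>0$, some fixed-price policy has
\[\R\ge(1-\epsilon)\,\frac{\theta}{\kappa}\,\Gamma_k(\gamma_{C,N})\,U.\]
\end{enumerate}
\end{theorem}

For example, suppose that stations have ten docks, travel times have nondecreasing hazard rates, and the means of the trips into each station differ by a factor of at most $32$. Then part (i) guarantees $U/33$ on every network. When $\kappa=1$, part (ii) and \eqref{eq:limit} show that the guarantee tends to $\gamma_{C,N}$ as $\min_jK_j/(D_j+1)\to\infty$, uniformly in $C$ and $N$.

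\subsection{Proof of Theorem~\ref{thm:travel}}
Fix a scale $\zeta\in(0,1]$. We build a \emph{pooled network} of the kind studied in Section~\ref{sec:pf}.
\begin{itemize}
\item Each station $i$ with $\alpha_i>0$ has an \emph{idle node} with weights $\alpha_i^l$.
\item Each class $\ell$ of station $j$ with positive flow has some number $m_\ell\ge1$ of \emph{pool nodes}, which belong to station $j$. Each type $e$ in the class has an arc with flow $\zeta z_e/m_\ell$ from the idle node of $o(e)$ to each of these pools.
\item A pool $v$ with total inflow $z_v$ has one outgoing arc, with flow $z_v$, to the idle node of its station. Its weights are $y_v^l/l!$, where $y_v=z_v\E B$ and $B$ is the envelope of its class.
\item A type with $\tau_e=0$ has an arc with flow $\zeta z_e$ between the idle nodes of its endpoints.
\end{itemize}
These flows form a circulation. We call the network \emph{valid} if its capacities are at least $k$, condition \eqref{eq:window} holds, and the capacities of the nodes of each station $j$ sum to at most $K_j$.

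The chain of Theorem~\ref{thm:pf} sometimes keeps a vehicle in a pool longer than its trip requires. The operator can do this by treating an arrived vehicle as not yet available. The next lemma shows that the operator can also ensure that no vehicle is used before it arrives.

\begin{lemma}\label{lem:implement}
For every valid pooled network, every $n\le C$ with $G_n>0$ and every $\epsilon>0$, some fixed-price policy earns at least $(1-\epsilon)\,\zeta\,U\min_e\sigma_e(n)$. The minimum is over the arcs of the pooled network.
\end{lemma}

For a class $\ell$ with envelope $B$, put $\rho_\ell=\kappa^{-1}\E B\sum_{e\in\ell}z_e\le\sum_{e\in\ell}z_e\tau_e$. By the constraints of \eqref{eq:relax},
\begin{equation}\label{eq:loads}
\sum_{\ell\text{ of station }j}\rho_\ell\le K_j,\qquad\sum_i\alpha_i+\sum_\ell\rho_\ell\le C.
\end{equation}

For part (i), take $\zeta=1/(2\kappa)$, $k=1$, $m_\ell=\lceil\rho_\ell/2\rceil$, and all capacities equal to one. Each pool of class $\ell$ has $y_v=\rho_\ell/(2m_\ell)\le1$. A station $j$ that has pools has fewer than $D_j+K_j/2\le K_j$ of them, so a dock remains for its idle node. The network is valid, and its weights $\phi_v(1)$ sum to at most $C$ by \eqref{eq:loads}. Lemmas~\ref{lem:unit} and~\ref{lem:implement} give the claim.

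For part (ii), take $\zeta=\theta/\kappa$ and $m_\ell=1$, so that the pool of class $\ell$ has $y_v=\theta\rho_\ell$. Give it capacity $\lfloor y_v\rfloor+k$, and give each idle node capacity $k$. The weights $y_v^l/l!$ are nonincreasing for $l\ge\lfloor y_v\rfloor$, so \eqref{eq:window} holds. Station $j$ uses at most $\theta K_j+k(D_j+1)\le K_j$ docks, so the network is valid. Lemmas~\ref{lem:fleet} and~\ref{lem:implement}, together with the following lemma, complete the proof.

\begin{lemma}\label{lem:trunc}
The network in part (ii) satisfies $G_{C-1}\ge\gamma_{C,N}G_C$.
\end{lemma}

\section{Prices Alone Are Not Enough}
A static policy cannot keep long rentals from taking all the docks at a station. Such an event may be rare at any one station and still be frequent somewhere along a long route.

\begin{theorem}\label{thm:neg}
\begin{enumerate}
\item[(i)] For every integer $S\ge1$, there is a ring with $2S$ docks per station, $S$ trip types per link, deterministic travel times and linear revenue rates with the following property. The policy of Theorem~\ref{thm:travel}(i) earns at least $S/27$ times the revenue of every static policy.
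\item[(ii)] For every $K\ge1$ and $\eta\in(0,1]$, there is a ring with $K$ docks per station and one trip type per link, with a two-point travel time distribution, on which $\R^*\le\eta U$.
\end{enumerate}
\end{theorem}

Part (ii) shows that Theorem~\ref{thm:travel} needs some assumption on travel times. Both parts rest on one lemma. Consider a ring of $N\ge2$ stations with $K$ docks each, and let $C\ge NK$. Let $Q_i(t)$ count the trips started on link $(i,i+1)$ by time $t$. The difference $Q_i(t)-Q_{i'}(t)$ is the change in the number of vehicles holding docks between the two links. It is therefore at most $C$ in absolute value, and $\nu=\limsup_t\E Q_i(t)/t$ does not depend on $i$.

\begin{lemma}\label{lem:jam}
For every $K\ge1$ and $\eta\in(0,1]$ there is an integer $N_0\ge2$, depending only on $K$ and $\eta$, with the following property. Let $T>0$, and consider a policy with $\nu>0$. Suppose that on each of at least $N_0$ links, each successive trip lasts at least $T$ with probability at least $\eta/(\nu T)$, independently across trips and links. Then $\nu T<8C$.
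\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
For (i), let $K=2S$ and $\eta=1/S$. Put $N=SN_0$, $C=NK$ and $M=8CS$. On every link, type $s\in\{1,\dots,S\}$ has arrival rate $M^{-s}$, travel time $M^s$ and revenue rate $r(\lambda)=M^s\lambda$. Thus each trip pays one unit per unit of time. The solution $\alpha_i=1$, $z_e=\Lambda_e$ is feasible in \eqref{eq:relax}, so $U\ge NS$. Theorem~\ref{thm:travel}(i) applies with $\kappa=1$ and $D_j=S$. With $\epsilon=1/9$ it gives revenue at least $NS/9$.

Now fix a static policy, with any number of vehicles and any initial placement. If $\nu=0$, its revenue is zero, so assume $\nu>0$. Feasibility on a link does not depend on the type of the request. Hence the types of the successive trips on link $i$ are independent draws from a fixed distribution $(p_{is})_s$, independently across links. By Wald's identity the revenue is $\sum_{i,s}\ell_{is}$, where $\ell_{is}=\nu p_{is}M^s$. We have $\ell_{is}\le\nu M^s$. We also have $\ell_{is}\le1$, because type $s$ requests arrive at rate $M^{-s}$.

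A type with $\nu M^s\le1/S$ contributes at most $N/S$. For a type with $\nu M^s\ge8C$, Lemma~\ref{lem:jam} with $T=M^s$ shows that fewer than $N_0=N/S$ links have $\ell_{is}\ge1/S$. Such a type contributes at most $2N/S$. Since $M=8CS$, at most one type falls in neither case, and it contributes at most $N$. The revenue is therefore at most $3N$.

For (ii), put $N=N_0$, $C=2NK$ and $M=8C/\eta$. On every link let $\Lambda_e=1$ and $r_e(\lambda)=\lambda$. The travel time is $M$ with probability $1/M$ and zero otherwise. Then $U=N$, and a policy earns $N\nu$. If $\nu\ge\eta$, Lemma~\ref{lem:jam} applies with $T=M$ and gives $\nu<8C/M=\eta$, a contradiction.
\end{proof}

\appendix
\section{Omitted Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:relax}}]
The argument follows Lemmas 1 and 2 of Elmachtoub and Shi (2026). Fix a policy and a horizon $T$. Let $\alpha_i^T$ be the expected fraction of $[0,T]$ during which station $i$ has an idle vehicle. Let $Tz_e^T$ be the expected number of type $e$ trips started in $[0,T]$. Such trips start only while their origin has an idle vehicle, so $z_e^T\le\Lambda_e\alpha^T_{o(e)}$. By Jensen's inequality, the expected average revenue is at most the objective of \eqref{eq:relax} at $(\alpha^T,z^T)$. This objective is continuous.

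Take a sequence of horizons that attains the limit superior and along which $(\alpha^T,z^T)$ converges. Flow balance holds up to an error $C/T$, so it holds in the limit. The duration of a trip is independent of the decision to start it. Hence, for every $s\in(0,T)$, the expected time spent on type $e$ trips during $[0,T]$ is at least $(Tz_e^T-\Lambda_es)\,\E\min\{T_e,s\}$. At all times, at most $K_i$ vehicles are heading to $i$. Also, the number of stations with an idle vehicle plus the number of traveling vehicles is at most $C$. Divide by $T$, pass to the limit, and let $s\to\infty$ to obtain the remaining constraints. With zero travel times, \eqref{eq:relax} does not depend on the capacities, which gives the second claim.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:tight}}]
The solution $\alpha_i=z_e=1$ shows that $U=m$. Let $x_i$ be the initial count at station $i$, and let $Q_i$ count the trips made so far on link $(i,i+1)$. For $m\ge2$, a request on this link is feasible exactly when
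\[
Q_i<Q_{i-1}+x_i\qquad\text{and}\qquad Q_i<Q_{i+1}+K_{i+1}-x_{i+1}.
\]
Both right-hand sides are nondecreasing in the neighboring counts. Induction over the request times shows that serving every feasible request maximizes every $Q_i$, and that removing the dock limits can only increase every $Q_i$.

When all feasible requests are served, with single or unlimited docks, the chain with $n$ vehicles is irreducible. Every state has as many incoming as outgoing transitions, all of rate one, so the stationary distribution is uniform. With single docks, the flow on a link is $n(m-n)/(m(m-1))\le m/(4(m-1))$. With unlimited docks, it is $n/(n+m-1)$, which is largest at $n=C$. The case $m=1$ of (ii) is immediate.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:exact}}]
Let $H=\sum_iK_i-C$ be the number of free docks. A trip from $i$ to $j\ne i$ moves a free dock from $j$ to $i$. Reversing all arcs and exchanging vehicles with free docks therefore gives an equivalent instance with exactly $H$ vehicles. We may thus assume $1\le C\le H$, since the revenue is zero if $C=0$. By Lemma~\ref{lem:relax}, it suffices to earn $U/4$ in this instance.

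Let $n=\min\{C,\lceil N/2\rceil\}$. We park $C-n$ vehicles permanently while leaving one dock free at every station. If $n<C$, this is possible because $H\ge C>n\ge N-n$. The other $n$ vehicles use the single remaining docks.

Raising $\alpha$ does not lower the objective of \eqref{eq:relax}, so we may assume $\sum_i\alpha_i=\min\{C,N\}$. For any $y$ with $\alpha\le y\le\one$, run the policy of Section~\ref{sec:main} with $y$ in place of $\alpha$, with $k=1$ and unit capacities. At least $n$ coordinates of $y$ are positive, so $G_n>0$. As in \eqref{eq:revenue}, the revenue is at least $U\min_e\sigma_e(n)$.

If $n=1$, then $\min\{C,N\}\le2$, and $y=\alpha$ gives $\sigma_e(1)\ge1/2$. Let $n\ge2$. By \eqref{eq:quarter}, it suffices to find $y$ for which both
\[
\text{(a)}\ \ f_n\le f_{n-1}\qquad\text{and}\qquad\text{(b)}\ \ f_{n-2}\le f_{n-1}.
\]
Condition (a) holds at $y=\alpha$. This follows from \eqref{eq:mode} if $n=C$, and from $X-2\le2n-2$ if $n=\lceil N/2\rceil$. Condition (b) holds at $y=\one$, where $f_r=\binom{N-2}{r}$ and $2n\le N+1$. Both conditions are closed and the segment from $\alpha$ to $\one$ is connected. It is therefore enough to show that at least one condition holds at every $y$. This follows from $f_{n-1}^2\ge f_nf_{n-2}$, an instance of a theorem of Hoggar (1974), which we verify directly.

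The law of $X$ is log-concave without internal zeros, and hence so is $p_l=\Prob(X=l+2)$, $l\ge0$. The sequence
\[
g(j)=\sum_{l\ge\max\{j,0\}}p_l\binom{l-j+n}{n}
\]
is a convolution of two such sequences, one of them reflected, so it is log-concave. Pascal's rule gives
\[
f_n=g(n),\qquad f_{n-1}=g(n-1)-g(n),\qquad f_{n-2}=g(n-2)-2g(n-1)+g(n).
\]
Hence $f_{n-1}^2-f_nf_{n-2}=g(n-1)^2-g(n)g(n-2)\ge0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:implement}}]
We first refine the chain of Theorem~\ref{thm:pf}, and then run the refined chain in real time.

\emph{Step 1: phases.} Fix an integer $L$. Divide a pool $v$ with envelope $B=\beta_0+\beta_1E$ into $L$ phases of mean $\beta_0/L$, followed by one phase of mean $\beta_1$. Omit phases of mean zero. Write the mean of phase $l$ as $p_l\E B$, so that $\sum_lp_l=1$. Put $P_l=p_1+\dots+p_l$ and $P_0=0$.

Let $q_v^+(w)$ be the admission probability on the arc out of $v$. Let $q_v^-(w)$ be the average of the admission probabilities on the arcs into $v$, weighted by their flows. Vehicles leave idle nodes at the rates \eqref{eq:rate} and enter a pool in its first phase. A vehicle in phase $l$ has a Poisson clock of rate $1/(p_l\E B)$. At each ring it advances with probability
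\[
q_{v,l}(w)=(1-P_l)\,q_v^-(w)+P_l\,q_v^+(w),
\]
where $w$ gives the node counts of the other vehicles. Advancing from the last phase takes it to the idle node. This happens with probability $q_v^+(w)$, so capacities are respected.

A refined state $\xi$ records the counts $\xi_i$ at idle nodes and $\xi_{v,l}$ in phases. Let $x$ be its vector of node counts, and define
\[
\Psi(\xi)=\prod_i\alpha_i^{\xi_i}\prod_{v,l}\frac{(y_vp_l)^{\xi_{v,l}}}{\xi_{v,l}!}.
\]
By the multinomial theorem, the sum of $\Psi(\xi)$ over all $\xi$ with node counts $x$ is $\Phi(x)$. We claim that $\Psi$ is stationary. For any node $v$, put
\[
\Delta_v(w)=\sum_{e\text{ out of }v}z_eq_e(w)-\sum_{e\text{ into }v}z_eq_e(w),
\]
using the flows of the pooled network. The balance equations proved in Theorem~\ref{thm:pf} are
\begin{equation}\label{eq:balance}
\sum_{v:\,x_v\ge1}\Phi(x-v)\,\Delta_v(x-v)=0.
\end{equation}

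Fix the refined state $\xi'$ of all vehicles but one, with node counts $w$. Under $\Psi$, the flux of the remaining vehicle out of phase $l$ of pool $v$ is $z_v\Psi(\xi')q_{v,l}(w)$. Its flux into that phase is $z_v\Psi(\xi')q_{v,l-1}(w)$, where $q_{v,0}=q_v^-$. The difference is $\Psi(\xi')p_l\Delta_v(w)$.

Now obtain $\xi'$ from $\xi$ by removing a vehicle from this phase, so that $\Psi(\xi')=\Psi(\xi)\xi_{v,l}/(y_vp_l)$. Summing over $l$, pool $v$ contributes
\[
\Psi(\xi)\,\frac{x_v}{y_v}\,\Delta_v(x-v)=\frac{\Psi(\xi)}{\Phi(x)}\,\Phi(x-v)\,\Delta_v(x-v)
\]
to the net outflow at $\xi$. An occupied idle node contributes the expression on the right as well. By \eqref{eq:balance}, the total is zero, which proves the claim.

\emph{Step 2: prices.} Start the refined chain in the stationary distribution $\Psi/G_n$. Physically, each vehicle starts parked at the station of its node. Fix the price of type $e$ at $\lambda_e=\zeta z_e/\alpha_{o(e)}$. A request that finds a vehicle in the idle node of its origin selects one of the arcs of its type uniformly. It is quoted this price if the rule admits that arc. This produces the rates \eqref{eq:rate}.

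The node counts have distribution $\pi_n$. As in \eqref{eq:revenue}, the expected revenue rate of the chain is at least
\[
\min_{e'}\sigma_{e'}(n)\sum_e\alpha_{o(e)}\,r_e\big(\zeta z_e/\alpha_{o(e)}\big)\ge\zeta\,U\min_{e'}\sigma_{e'}(n).
\]
The vehicles in the nodes of station $j$ are exactly those that hold its docks. Validity therefore ensures that every admitted trip finds a free dock.

\emph{Step 3: real time.} It remains to ensure that a vehicle has arrived before it is used again. By stochastic dominance, we can couple each trip time $T_e$ with a standard exponential variable $E$ so that $T_e\le\beta_0+\beta_1E$. When the trip ends, the operator samples $E$ from its conditional law given $T_e$.

If a vehicle completes its first $L$ phases less than $\beta_0$ time units after its departure, the operator pauses the system until $\beta_0$ units have elapsed. During a pause all requests are declined and all phase clocks are stopped. If $\beta_1>0$, the first ring in the last phase occurs after $\beta_1E$ units of unpaused time in that phase. This is at least $T_e$ after the departure, so $E$ is known by the time it is needed. If $\beta_1=0$, then $T_e\le\beta_0$, and the vehicle has arrived by the end of the pause. In both cases it arrives before it can serve another request.

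The variables $E$ are independent standard exponentials, and the length of each pause is determined by the past of the chain. On the unpaused time scale, the process is therefore exactly the refined chain.

For a trip with $\beta_0>0$, let $Y$ be the sum, over its first $L$ phases, of the time from entering the phase to the first ring. Then $Y$ is Erlang with mean $\beta_0$ and standard deviation $\beta_0/\sqrt L$. The trip causes a pause of at most $(\beta_0-Y)^+$, whose mean is at most $\E Y/\sqrt L$. It also occupies its vehicle for at least $Y$ units of unpaused time. There are at most $C$ vehicles. By the law of large numbers for each class, the long-run ratio of paused to unpaused time is almost surely at most $C/\sqrt L$.

The finite chain has an almost sure long-run average revenue, whose mean is the rate in Step 2. By Fatou's lemma, the policy earns at least that rate divided by $1+C/\sqrt L$. Taking $L\ge(C/\epsilon)^2$ completes the proof.
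\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:trunc}}]
Let $\bar G_r$ be the coefficient of $u^r$ in $e^{\rho u}\prod_{i=1}^N(1-\alpha_iu)^{-1}$. Elmachtoub and Shi (2026, Lemmas 3 and 4 and the proof of Theorem 1) show that
\[
\bar G_{C-1}\ge\gamma_{C,N}\,\bar G_C\qquad\text{whenever }\alpha\in[0,1]^N,\ \rho\ge0,\ \sum_i\alpha_i+\rho\le C.
\]
Take $\rho=\sum_vy_v=\theta\sum_\ell\rho_\ell$, which is admissible by \eqref{eq:loads}. Then $\bar G$ is the convolution of the node weights without their capacities. We impose the capacities one node at a time and show that the inequality is preserved.

Let $\bar\phi$ be the untruncated weights of the next node, and let $\phi$ be their truncation at its capacity $c$. Let $g$ be the convolution of the current weights of all other nodes, extended by zero to negative indices. These weight sequences are log-concave without internal zeros, so $g$ is too. Then
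\begin{align*}
&(\phi*g)_{C-1}(\bar\phi*g)_C-(\phi*g)_C(\bar\phi*g)_{C-1}\\
&\qquad=\sum_{l\le c<l'}\bar\phi(l)\bar\phi(l')\big(g_{C-1-l}\,g_{C-l'}-g_{C-l}\,g_{C-1-l'}\big)\ge0 .
\end{align*}
If $(\bar\phi*g)_C>0$, the inequality passes from $\bar\phi*g$ to $\phi*g$. Otherwise $(\phi*g)_C=0$ and it holds trivially.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:jam}}]
Put $u=\nu T$, $g=\lceil u/(4K)\rceil$ and $J=Kg+C$. Call a trip \emph{long} if it lasts at least $T$. On each of the given links, a run of $g$ successive trips contains a long trip with probability at least $1-e^{-g\eta/u}\ge1-e^{-\eta/(4K)}$.

For $m\ge0$, block $m$ consists of the trips numbered $mJ+1,\dots,(m+1)J$ on every link. Call the block \emph{jammed} if, on one of the given links, each of its first $K$ disjoint runs of $g$ trips contains a long trip. Choose $N_0\ge2$ so that
\[
\Big(1-\big(1-e^{-\eta/(4K)}\big)^K\Big)^{N_0}\le\frac12 .
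\]
Blocks are then jammed independently, each with probability at least $1/2$.

Let $t_m$ be the first time at which some link starts its trip number $mJ+1$. Suppose that block $m$ is jammed on link $i$. Its $K$ long trips start at or after $t_m$, and each holds a dock at station $i+1$ until at least $t_m+T$. Trip number $mJ+Kg+1$ on link $i$ needs one more dock there, so it cannot start before $t_m+T$. Before that time, $Q_i\le mJ+Kg$, and hence $Q_{i'}\le(m+1)J$ on every link $i'$. Thus $t_{m+1}\ge t_m+T$.

It follows that $Q_1(t)$ is at most $J$ times the number of blocks up to and including the $(\lfloor t/T\rfloor+1)$-th jammed block. Taking expectations gives $\E Q_1(t)\le2J(t/T+1)$. Therefore $u\le2J\le u/2+2K+2C$. Since $K<C$, we conclude that $u\le4K+4C<8C$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Banerjee S, Freund D, Lykouris T (2022) Pricing and optimization in shared vehicle systems: An approximation framework. \emph{Oper. Res.} 70(3):1783--1805.

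Benjaafar S, Shen X (2023) Pricing in on-demand and one-way vehicle-sharing networks. \emph{Oper. Res.} 71(5):1596--1609.

Besbes O, Elmachtoub AN, Sun Y (2022) Static pricing: Universal guarantees for reusable resources. \emph{Oper. Res.} 70(2):1143--1152.

Buzen JP (1973) Computational algorithms for closed queueing networks with exponential servers. \emph{Comm. ACM} 16(9):527--531.

Cocozza-Thivent C (1985) Processus des misanthropes. \emph{Z. Wahrsch. Verw. Gebiete} 70:509--523.

Economou A, Fakinos D (1998) Product form stationary distributions for queueing networks with blocking and rerouting. \emph{Queueing Systems} 30:251--260.

Edwards RG, Sokal AD (1988) Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \emph{Phys. Rev. D} 38(6):2009--2012.

Elmachtoub AN, Shi J (2026) Tight guarantees for static policies in vehicle sharing networks. arXiv:2610.13089.

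Fricker C, Gast N (2016) Incentives and redistribution in homogeneous bike-sharing systems with stations of finite capacity. \emph{EURO J. Transp. Logist.} 5(3):261--291.

Fricker C, Tibi D (2017) Equivalence of ensembles for large vehicle-sharing models. \emph{Ann. Appl. Probab.} 27(2):883--916.

Hoggar SG (1974) Chromatic polynomials and logarithmic concavity. \emph{J. Combin. Theory Ser. B} 16(3):248--254.

Kanoria Y, Qian P (2024) Blind dynamic resource allocation in closed networks via mirror backpressure. \emph{Management Sci.} 70(8):5445--5462.

Kaspi M, Raviv T, Tzur M (2014) Parking reservation policies in one-way vehicle sharing systems. \emph{Transportation Res. Part B} 62:35--50.

Kelly FP (1979) \emph{Reversibility and Stochastic Networks} (Wiley, Chichester).

Martin JB (2002) Large tandem queueing networks with blocking. \emph{Queueing Systems} 41:45--72.

Spitzer F (1970) Interaction of Markov processes. \emph{Adv. Math.} 5(2):246--290.

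van Dijk NM (1988) On Jackson's product form with ``jump-over'' blocking. \emph{Oper. Res. Lett.} 7(5):233--235.

van Dijk NM (1993) \emph{Queueing Networks and Product Forms: A Systems Approach} (Wiley, Chichester).

Waserhole A, Jost V (2016) Pricing in vehicle sharing systems: Optimization in queuing networks with product forms. \emph{EURO J. Transp. Logist.} 5(3):293--320.
\endgroup

\end{document}
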